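# Robustness of Reaction-Diffusion Predictor-Feedback to Stochastic Delays: A Rate-Free Tolerance and the Exact Long-Delay Threshold for Irreducible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the backstepping predictor for the Dirichlet-actuated equation $u_t=u_{xx}+\lambda u$. It is designed for a nominal delay $\tau_0$ and run under a random delay $\tau(t)\in[\underline\tau,\overline\tau]$, $\underline\tau>0$. For finite-state Markov delays, Guan, Qi and Diagne stated a tolerance for $\mathbb E|\tau(t)-\tau_0|^2$ that tends to zero as the transition rates or the number of states grow. We obtain tolerances in terms of an explicit number $\Gamma$ that depends only on $\lambda$ and $\tau_0$.

For any progressively measurable delay, Markov or not, the closed loop is mean-square exponentially stable if the second moment of the mismatch, conditioned on the past at time $t-\underline\tau$, is bounded by a constant below $(3-2\sqrt2)\Gamma^{-2}$. For Markov delays, a closely related conditional moment need only be below $\Gamma^{-2}$. The latter constant is exact for long delays: for every $\lambda>\pi^2$, every fixed irreducible chain and every fixed mismatch profile, the critical stationary second moment is asymptotic to $\Gamma^{-2}$ as $\tau_0\to\infty$. We also show that the conditioning cannot simply be dropped. For unstable plants and a wide enough delay range, no bound on the unconditional second moment ensures mean-square stability.

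## 1 Introduction

### 1.1 Predictor-feedback for parabolic PDEs with uncertain delays

Krstic [2] compensated a constant boundary delay of any length in an unstable reaction-diffusion equation by PDE backstepping [3]. The design needs the value of the delay, so its tolerance to errors in that value matters.

For finite-dimensional plants, Karafyllis and Krstic [5] showed by a small-gain argument that predictor-feedback tolerates all measurable delay perturbations of small amplitude. For parabolic plants with finite-dimensional controllers, robustness to uncertain time-varying delays was established by Lhachemi, Prieur and Shorten [6,7] and by Katz and Fridman [8]. Input-output criteria for time-varying delays were given by Kao and Lincoln [9] and by Bonnet and Partington [10]. All these results bound the mismatch at every instant.

### 1.2 Control of systems with probabilistic delays

Building on Kolmanovsky and Maizenberg [11], Kong and Bresch-Pietri studied predictor-feedback for ODEs with a Markov delay. They first assumed a narrow delay range [12], and then closeness to the prediction horizon on average [13].

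The closest work to ours is that of Guan, Qi and Diagne [1], who carried this approach to the controller of [2]. Their Theorem 2 concerns an $r$-state Markov delay with rates bounded by $q^\star$. It asserts mean-square exponential stability when $\mathbb E|\tau(t)-\tau_0|^2\le\varepsilon$, where $\varepsilon$ has the form $C_1/(C_2+C_3q^\star(r+2))$ with unevaluated constants.

More recently, Zhang, Cao, Yu and Liu [14] obtained a rate-independent condition for hyperbolic PDEs with Markov coefficients, by requiring a small mismatch in every mode. Mean-square stability under randomly switching delays has also been characterized through second-moment operators, by Sadeghpour, Breda and Orosz [15] and by Briat [16]. We know of no earlier explicit or sharp second-moment tolerance for the problem of [1].

### 1.3 Contributions

We keep the plant and the controller of [1]. The results involve one explicit number $\Gamma=\Gamma(\lambda,\tau_0)$, defined in (11).

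1. **A rate-free tolerance (Theorem 2).** For delays in a compact subinterval of $(0,\infty)$, a conditional second-moment bound below $(3-2\sqrt2)\Gamma^{-2}$ gives mean-square exponential stability. No Markov property, finite state space or rate bound is needed, and individual mismatches may be large. For Markov delays, a related conditional moment may be anything below $\Gamma^{-2}$.

2. **The exact long-delay threshold (Theorem 3).** Fix $\lambda>\pi^2$, an irreducible chain and the mismatches up to a common scale factor. As $\tau_0\to\infty$, the critical value of the stationary second moment is asymptotic to
$$\Gamma^{-2}\sim\frac{\lambda-\pi^2}{4\pi^4\sinh^2\sqrt{\lambda-\pi^2}}\;e^{-2(\lambda-\pi^2)\tau_0}.$$
This expression involves neither the rates nor the number of states.

3. **The role of conditioning (Corollary 1 and Theorem 4).** The hypothesis of [1], imposed for a single initial state, does not imply mean-square stability in general. For homogeneous chains it does once an explicit mixing term is added. That term is asymptotically exact on a two-state family.

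Our estimates concern the $L^2$ norm of the plant state and the supremum and $H^1$ norms of the actuator state. Remark 1 explains why the $H^2$ norm used in [1] is not available.

Several ingredients are borrowed. The predictor variable is Artstein's [4]. Treating the mismatch as a feedback perturbation acting on $\dot U$ follows [5,9,10]. The constant $3-2\sqrt2$ comes from a maximal inequality of Grafakos and Montgomery-Smith [17]. Destabilization by rare long sojourns is familiar for jump linear systems (see [18]), and the rescaling of characteristic roots used for Theorem 4(ii) is standard for long delays [19]. The new steps are the conditional gain estimates, the explicit loop gain, and the instability proof for an arbitrary irreducible chain.

Section 2 describes the system and the controller. Section 3 treats well-posedness and reduces the closed loop to a scalar equation. Section 4 contains the stability analysis, Section 5 gives an example, and Section 6 concludes.

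**Notation.** The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Functions are extended by zero outside their domains, and $*$ is convolution. We write $\hat f(s)=\int e^{-st}f(t)\,dt$ and $\check f(\omega)=\int e^{i\omega x}f(x)\,dx$. Positive constants $C,c$ may change from line to line.

## 2 Backstepping Boundary Control

### 2.1 Problem statement

Let $\lambda>0$ and $0<\underline\tau\le\tau_0\le\overline\tau<\infty$. The plant is
$$u_t=u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-\tau(t)),\tag{1}$$
for $x\in(0,1)$ and $t>0$. The initial data are deterministic: $u_0\in L^2(0,1)$ and a bounded Borel input history $U_0$ on $[-\overline\tau,0)$. The size of the state is measured by
$$V(t)=\|u(\cdot,t)\|^2+\sup_{t-\overline\tau\le s<t}|U(s)|^2 .$$

The delay takes values in $[\underline\tau,\overline\tau]$ and is progressively measurable for a filtration $(\mathcal F_t)$. We put $\delta(t)=\tau(t)-\tau_0$. The hypothesis of [1] is
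$$\mathbb E\,\delta(t)^2\le\varepsilon\qquad(t\ge0).\tag{2}$$
We use a conditional version of it.

**Assumption 1.** For each $t\ge\underline\tau$, $\ \mathbb E[\delta(t)^2\mid\mathcal F_{t-\underline\tau}]\le\varepsilon$ almost surely.

As in [1], a *Markov delay* has the form $\tau(t)=\tau_{\sigma(t)}$ with distinct values $\tau_1,\dots,\tau_r$. Here $\sigma$ is a right-continuous $(\mathcal F_t)$-Markov chain with transition probabilities $P_{ij}(s,t)$ and rates $|q_{ij}(t)|\le q^\star$. It is *homogeneous* if $Q=(q_{ij})$ is constant, and we then write $P_{ij}(h)$ for $P_{ij}(s,s+h)$.

Put $\delta_j=\tau_j-\tau_0$. A Markov delay satisfies Assumption 1 if
$$\sum_jP_{ij}(s,s+\underline\tau)\,\delta_j^2\le\varepsilon\qquad\text{for all } i \text{ and all } s\ge0.\tag{3}$$
If (2) is required for every initial state, then $t=0$ gives $\max_j\delta_j^2\le\varepsilon$, which implies (3).

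Let $I_j$ be the interval with endpoints $\tau_0$ and $\tau_j$, and define
$$\mathcal E=\sup_{s\ge0}\max_i\sum_j|\delta_j|\int_{I_j}P_{ij}(s,s+h)\,dh.\tag{4}$$
Since $I_j$ has length $|\delta_j|$, this sum is the one in (3) with each transition probability replaced by its average over $h\in I_j$.

### 2.2 Backstepping transformation and controller

Let $A_0=\partial_x^2$ with Dirichlet conditions, and $A=A_0+\lambda$. Set
$$\phi_n=\sqrt2\sin n\pi x,\qquad a_n=\lambda-n^2\pi^2,\qquad b_n=-\phi_n'(1),\qquad \chi_t=\sum_{n\ge1}b_ne^{a_nt}\phi_n .$$
Parseval's identity gives $\|\chi_t\|\le Ct^{-3/4}e^{\lambda t}$. For a locally bounded boundary value, the solution of the plant is understood in the mild sense:
$$u(t)=e^{tA}u_0+\int_0^t\chi_{t-s}\,u(1,s)\,ds.\tag{5}$$
It is continuous in $L^2$, and its coefficients $u_n=\langle u,\phi_n\rangle$ satisfy $\dot u_n=a_nu_n+b_nu(1,t)$.

We use the following facts from [3, Chapter 4]. The backstepping transformation is
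$$(\mathcal Tz)(x)=z(x)-\int_0^xp(x,y)z(y)\,dy,\qquad p(x,y)=-\lambda y\,\frac{\mathrm I_1\big(\sqrt{\lambda(x^2-y^2)}\big)}{\sqrt{\lambda(x^2-y^2)}},\tag{6}$$
where $\mathrm I_1$ is the modified Bessel function. The kernel is smooth and satisfies
$$p_{xx}-p_{yy}=\lambda p,\qquad p(x,0)=0,\qquad p(x,x)=-\lambda x/2.\tag{7}$$
The inverse has the form $(\mathcal T^{-1}w)(x)=w(x)+\int_0^xq(x,y)w(y)\,dy$ with $q$ smooth.

Put $p_1=p(1,\cdot)$ and $\rho=q(1,\cdot)$. Evaluating both transformations at $x=1$ gives
$$\langle p_1,z\rangle=\langle\rho,\mathcal Tz\rangle\tag{8}$$
for continuous $z$, and by density for all $z\in L^2$.

The controller of [1,2] is
$$U(t)=\langle p_1,z(t)\rangle,\qquad z(t)=e^{\tau_0A}u(t)+\int_{t-\tau_0}^t\chi_{t-s}U(s)\,ds.\tag{9}$$
This is the law given by the transformation in [1, eq. (30)]. The extra factor $\tau_0$ printed before the last integral of [1, eq. (52)] is absorbed by the change of variables.

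The kernel acting on past inputs in (9) is
$$k(t)=\langle p_1,\chi_t\rangle=\sum_nc_ne^{a_nt},\qquad c_n=b_n\langle p_1,\phi_n\rangle .$$
Integration by parts gives $|\langle f,\phi_n\rangle|\le C\|f\|_{C^1}/n$, so the sequence $(c_n)$ is bounded. To compute it, introduce the entire function
$$\Psi(s)=\frac{\sinh\sqrt s}{\sqrt s}=\prod_{n\ge1}\Big(1+\frac s{n^2\pi^2}\Big).$$

**Lemma 1.** *We have*
$$c_n=2(-1)^nn^2\pi^2\,\Psi(a_n),\qquad 1-\hat k(s)=\frac{\Psi(s)}{\Psi(s-\lambda)}\quad(\operatorname{Re}s>\lambda).\tag{10}$$

**Proof.** Let $y_s(x)=\sinh(x\sqrt s)/\sqrt s$. If $y\in C^2$ and $y(0)=0$, then (7) gives $(\mathcal Ty)''=\mathcal T(y''+\lambda y)$. Also $(\mathcal Ty)(0)=0$ and $(\mathcal Ty)'(0)=y'(0)$. Hence $\mathcal Ty_{s-\lambda}=y_s$, and at $x=1$,
$$\Psi(s)=\Psi(s-\lambda)-\langle p_1,y_{s-\lambda}\rangle .$$
For $s=a_n$ this reads $\langle p_1,\phi_n\rangle=-\sqrt2\,n\pi\Psi(a_n)$, which gives the first formula.

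Two integrations by parts show that $y_{s-\lambda}/\Psi(s-\lambda)$ has coefficients $b_n/(s-a_n)$. It is therefore the Laplace transform of $t\mapsto\chi_t$, and the second formula follows. ∎

In particular $c_1<0$. We define
$$\Gamma=\sum_{n\ge1}|c_n|e^{a_n\tau_0}=2\pi^2\sum_{n\ge1}n^2\,|\Psi(\lambda-n^2\pi^2)|\,e^{(\lambda-n^2\pi^2)\tau_0}.\tag{11}$$
As $\tau_0\to\infty$ with $\lambda$ fixed,
$$\Gamma=2\pi^2\Psi(\lambda-\pi^2)\,e^{(\lambda-\pi^2)\tau_0}\big(1+O(e^{-3\pi^2\tau_0})\big).\tag{12}$$

## 3 Well-posedness Study

By the *forced loop* we mean the plant under (9) with boundary value $u(1,t)=U(t-\tau_0)+d(t)$, where $d$ is a locally bounded Borel function. The closed loop (1), (9) is the case
$$d(t)=U(t-\tau(t))-U(t-\tau_0).$$

**Theorem 1.** *For each sample path of the delay, system (1), (9) has a unique solution with locally bounded $U$. On $[0,\infty)$, the processes $u$ (with values in $L^2$) and $U$ are continuous and adapted. For each $T$ there is $C_T$, independent of the path, such that $V(t)\le C_TV(0)$ on $[0,T]$. The forced loop also has a unique solution.*

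**Proof.** For $t<\underline\tau$ the boundary value is determined by $U_0$, so (5) determines $u$ on $[0,\underline\tau]$. On this interval (9) reads
$$U(t)=F(t)+\int_0^tk(t-s)U(s)\,ds,\qquad F(t)=\langle p_1,e^{\tau_0A}u(t)\rangle+\int_{t-\tau_0}^0k(t-s)U_0(s)\,ds .$$
The function $F$ is continuous, adapted and bounded by $CV(0)^{1/2}$.

Since $k$ is locally integrable, the integral operator is a contraction in the norm $\sup_te^{-Lt}|U(t)|$ for large $L$. The Neumann series gives a unique bounded solution, which is continuous, adapted and bounded by $CV(0)^{1/2}$. Repeat on successive intervals of length $\underline\tau$. The same argument applies to the forced loop. ∎

The next result reduces the forced loop to a scalar convolution equation.

**Proposition 1.** *Let $w=\mathcal Tz$ and $\zeta=\mathcal T\chi_{\tau_0}$. In the forced loop, for $t\ge0$,*
$$w(t)=e^{tA_0}w(0)+\int_0^te^{(t-s)A_0}\zeta\,d(s)\,ds,\tag{13}$$
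$$U=f+g*d,\qquad f(t)=\langle\rho,e^{tA_0}w(0)\rangle,\qquad g(t)=\langle\rho,e^{tA_0}\zeta\rangle.\tag{14}$$
*With this formula for $g$, every $\zeta\in C^1[0,1]$ satisfies*
$$|g(0)|+\int_0^\infty e^t\big(|g(t)|+|g'(t)|\big)\,dt\le C_\lambda\|\zeta\|_{C^1}.\tag{15}$$
*For $\zeta=\mathcal T\chi_{\tau_0}$, the transform $G=\hat g$ is given on $\operatorname{Re}s>-\pi^2$ by*
$$G(s)=S(s)\sum_n\frac{c_ne^{a_n\tau_0}}{s-a_n},\qquad S(s)=\frac{\Psi(s-\lambda)}{\Psi(s)},\tag{16}$$
*where the singularities at the points $a_n$ are removable.*

**Proof.** The coefficients of $z$ satisfy $\dot z_n=a_nz_n+b_nU+b_ne^{a_n\tau_0}d$. The sine series of any $\varphi\in H^2\cap H_0^1$ converges in $H^2$. Hence, in integrated form,
$$\tfrac{d}{dt}\langle z,\varphi\rangle=\langle z,\varphi''+\lambda\varphi\rangle-\varphi'(1)U+\langle\chi_{\tau_0},\varphi\rangle d .$$
Take
$$\varphi(y)=(\mathcal T^*\phi_n)(y)=\phi_n(y)-\int_y^1p(x,y)\phi_n(x)\,dx.$$
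By (7) and two integrations by parts,
$$\varphi(0)=\varphi(1)=0,\qquad\varphi'(1)=\phi_n'(1),\qquad\varphi''+\lambda\varphi=-n^2\pi^2\varphi+\phi_n'(1)p_1 .$$
The terms containing $\phi_n'(1)$ cancel by (9). Thus $\dot w_n=-n^2\pi^2w_n+\zeta_nd$, which is (13). Equation (14) then follows from (8).

Next, $g(t)=\sum_n\rho_n\zeta_ne^{-n^2\pi^2t}$ with $|\rho_n\zeta_n|\le C\|\zeta\|_{C^1}/n^2$. Therefore
$$|g(t)|\le C\|\zeta\|_{C^1}e^{-\pi^2t},\qquad|g'(t)|\le C\|\zeta\|_{C^1}t^{-1/2}e^{-\pi^2t/2},$$
which gives (15).

Finally, start from zero data with $d=\mathbf 1_{[0,1]}$. The equations for $z_n$ give $U=k*U+k_0*d$, where $k_0(t)=k(t+\tau_0)$ for $t\ge0$. Taking Laplace transforms and using (10) and (14) yields (16) for $\operatorname{Re}s>\lambda$. It extends by analytic continuation. ∎

Consequently $U$ is locally absolutely continuous on $(0,\infty)$, with
$$\dot U=f'+g(0)d+g'*d.\tag{17}$$
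We always use this version of $\dot U$, which is progressively measurable.

## 4 Stability Analysis

We state the results first and prove them afterwards.

**Theorem 2.** *Let $\lambda>0$, and suppose that one of the following holds:*

*(a) Assumption 1 is satisfied with $\varepsilon<(3-2\sqrt2)\,\Gamma^{-2}$;*

*(b) the delay is Markov and $\mathcal E<\Gamma^{-2}$.*

*Then there are $\alpha,\beta>0$ such that every solution of (1), (9) satisfies*
$$\mathbb E\Big[\sup_{t\ge0}e^{2\beta t}V(t)+\int_1^\infty e^{2\beta t}\dot U(t)^2\,dt\Big]\le\alpha V(0).\tag{18}$$
*These constants depend only on $\lambda,\tau_0,\underline\tau,\overline\tau$, and on $\varepsilon$ in case (a) or $\mathcal E$ in case (b).*

Estimate (18) implies both mean-square exponential stability and almost sure exponential decay.

**Corollary 1.** *Estimate (18) holds for a Markov delay in each of the following cases.*

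*(i) Condition (3) holds with $\varepsilon<\Gamma^{-2}\max\{3-2\sqrt2,\ e^{-q^\star(\overline\tau-\underline\tau)}\}$.*

*(ii) The chain is homogeneous with $r\ge2$ and $\mu:=\sum_j\min_{i\ne j}q_{ij}>0$, and the unconditional bound (2) holds with*
$$\varepsilon+e^{-\mu\underline\tau}\sum_j\delta_j^2<\Gamma^{-2}.\tag{19}$$

We call the closed loop *mean-square unstable* if $\int_0^\infty\mathbb E\,U(t)^2dt=\infty$ for some smooth initial data. This excludes both (18) and the conclusion of [1, Theorem 2].

**Theorem 3.** *Fix $\lambda>\pi^2$, an irreducible generator $Q$ on $r\ge2$ states with stationary law $\varpi$, and distinct real numbers $\theta_1,\dots,\theta_r$. Consider the homogeneous Markov delay with generator $Q$, any initial law, and*
$$\tau_j=\tau_0+\frac{\theta_j}{\Gamma},\qquad\underline\tau=\tau_0-\frac{\max_j|\theta_j|}{\Gamma},\qquad\overline\tau=\tau_0+\frac{\max_j|\theta_j|}{\Gamma}.$$
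*Put $\vartheta=\sum_j\varpi_j\theta_j^2=\Gamma^2\sum_j\varpi_j\delta_j^2$. For all sufficiently large $\tau_0$ (depending on $\lambda$, $Q$ and the $\theta_j$):*

*(i) if $\vartheta<1$, then (18) holds;*

*(ii) if $\vartheta>1$, then the closed loop is mean-square unstable.*

**Theorem 4.** *Let $\lambda>\pi^2$. Consider a homogeneous two-state delay with $\tau_1=\underline\tau=\tau_0<\tau_2=\overline\tau$, $\sigma(0)=1$ and $q_{12},q_{21}>0$. It satisfies (2) with $\varepsilon=\delta_2^2q_{12}/(q_{12}+q_{21})$.*

*(i) Fix $\tau_0>0$. For all sufficiently large $\tau_2$, the closed loop is mean-square unstable for every $q_{21}\le\lambda-\pi^2$ and every $q_{12}$.*

*(ii) Fix $\theta,\kappa>0$, and set $\delta_2=\theta/\Gamma$ and $q_{21}=\kappa/\tau_0$. If $\theta^2e^{-\kappa}<1$, then for each $\tau_0$ estimate (18) holds when $q_{12}$ is small enough. If $\theta^2e^{-\kappa}>1$ and $\tau_0$ is large enough, the closed loop is mean-square unstable for every $q_{12}$.*

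In part (i), $\varepsilon\to0$ as $q_{12}\to0$, while $\lambda$, $r$, the delay values and the rate bound stay fixed. So [1, Theorem 2] fails in general if its hypothesis is imposed for only one initial state. Part (ii) shows that the mixing term in (19) is asymptotically exact on this family.

### 4.1 The gain of the nominal loop

The following two lemmas are proved in Appendices A and B.

**Lemma 2.** *For all $\lambda,\tau_0>0$ and $\omega\in\mathbb R$, we have $|S(i\omega)|\le1$ and $|\omega G(i\omega)|\le\Gamma$.*

**Lemma 3.** *Fix $\lambda>\pi^2$ and let $G_\infty(s)=-S(s)/(s-a_1)$. Then*
$$\lim_{\tau_0\to\infty}\ \sup_{\operatorname{Re}s\ge-1}(1+|s|)\Big|\frac{G(s)}\Gamma-G_\infty(s)\Big|=0,\qquad\lim_{|\omega|\to\infty}|\omega G_\infty(i\omega)|=1.\tag{20}$$
*There is also $c=c(\lambda)>0$ such that, for all large $\tau_0$,*
$$|G(i\omega)|\ge\frac{c\,\Gamma|\omega|}{(1+|\omega|)^2}\qquad(\omega\in\mathbb R).\tag{21}$$

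### 4.2 Sufficiency

Let $0<\beta\le1$, $t_1=\overline\tau+1$ and $T>t_1$. Define
$$D_T^2=\mathbb E\int_0^Te^{2\beta t}d(t)^2dt,\qquad Y_T^2=\mathbb E\int_1^Te^{2\beta t}\dot U(t)^2dt .$$
Both are finite by Theorem 1 and (17). The next estimate uses the fact that the mismatch at time $t$ acts only on inputs generated no later than $t-\underline\tau$.

**Proposition 2.** *Let $K=(1+\sqrt2)^2\varepsilon$ under Assumption 1, or $K=\mathcal E$ for a Markov delay. Then*
$$\mathbb E\int_{t_1}^Te^{2\beta t}d(t)^2dt\le Ke^{2\beta\overline\tau}Y_T^2.\tag{22}$$

**Proof.** Suppose first that Assumption 1 holds. If $\underline\tau=\overline\tau$, then $d=0$. Otherwise, for $t\in[t_1,T]$ put
$$\Lambda(t)=\sup_{h\in[\underline\tau,\overline\tau],\ h\ne\tau_0}\frac{|U(t-h)-U(t-\tau_0)|}{|h-\tau_0|}.$$
By continuity, the supremum may be taken over a countable set, so $\Lambda(t)$ is $\mathcal F_{t-\underline\tau}$-measurable. Since $|d(t)|\le|\delta(t)|\Lambda(t)$, conditioning gives
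$$\mathbb E\,d(t)^2\le\varepsilon\,\mathbb E\,\Lambda(t)^2 .$$

Let $\mathcal MF(t)$ be the supremum of the averages of $|F|$ over all bounded intervals containing $t$. By [17], for $1<p<\infty$ the norm of $\mathcal M$ on $L^p(\mathbb R)$ is the positive root of $(p-1)x^p-px^{p-1}-1=0$. For $p=2$ this root is $1+\sqrt2$.

Take $F(s)=e^{\beta s}\dot U(s)\mathbf 1_{[1,T]}(s)$. Since $[t-\overline\tau,t-\underline\tau]\subset[1,T]$,
$$e^{\beta t}\Lambda(t)\le e^{\beta\overline\tau}\,\mathcal MF(t-\tau_0).$$
Applying the maximal inequality on each sample path and taking expectations proves (22).

Now let the delay be Markov. The Cauchy–Schwarz inequality gives
$$d(t)^2\le\sum_j\mathbf 1_{\{\sigma(t)=j\}}\,|\delta_j|\int_{I_j}\dot U(t-h)^2dh .$$
After the substitution $s=t-h$, the left side of (22) is at most
$$e^{2\beta\overline\tau}\int_1^Te^{2\beta s}\,\mathbb E\Big[\dot U(s)^2\sum_j|\delta_j|\int_{I_j}\mathbf 1_{\{\sigma(s+h)=j\}}\,dh\Big]ds .$$
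Here $\dot U(s)$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the conditional expectation of the sum is at most $\mathcal E$. This proves (22). ∎

**Proof of Theorem 2.** Since $(1+\sqrt2)^{-2}=3-2\sqrt2$, in both cases $K\Gamma^2<1$. Put $N_0=V(0)^{1/2}$. Then $\|w(0)\|\le CN_0$, and $|f'(t)|\le CN_0e^{-\pi^2t}$ for $t\ge1$.

The operator $d\mapsto g(0)d+g'*d$ has symbol $i\omega G(i\omega)$. By Lemma 2, its norm on $L^2$ is at most $\Gamma$. Multiply (17) by $e^{\beta t}$ and use causality and Young's inequality to get
$$Y_T\le CN_0+\Gamma_\beta D_T,\qquad\Gamma_\beta=\Gamma+\int_0^\infty(e^{\beta t}-1)|g'(t)|\,dt .$$
Theorem 1 on $[0,t_1]$ and Proposition 2 give
$$D_T\le CN_0+\sqrt K\,e^{\beta\overline\tau}\,Y_T .$$
By (15), $\Gamma_\beta\to\Gamma$ as $\beta\to0$. Fix $\beta$ with $\sqrt Ke^{\beta\overline\tau}\Gamma_\beta<1$. Then $D_T+Y_T\le CN_0$ uniformly in $T$. This bounds the integral in (18). It also shows that $D^2:=\int_0^\infty e^{2\beta t}d(t)^2dt$ satisfies $\mathbb ED^2\le CN_0^2$.

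By (8), (13) and the Cauchy–Schwarz inequality,
$$|U(t)|+\|z(t)\|\le C\|w(t)\|\le Ce^{-\beta t}(N_0+D)\qquad(t\ge0).$$
The same bound then holds for $|d(t)|$. For $t\ge\tau_0$, (5) and (9) give
$$u(t)=z(t-\tau_0)+\int_{t-\tau_0}^t\chi_{t-s}\,d(s)\,ds .$$
Together with Theorem 1 on $[0,\tau_0]$, this yields $\sup_te^{2\beta t}V(t)\le C(N_0+D)^2$. Taking expectations completes the proof. ∎

**Proof of Corollary 1.** (i) The first alternative in the maximum is Theorem 2(a). For the second, the chain remains in a given state for a time $t$ with probability at least $e^{-q^\star t}$. Hence, for $h\in I_j$,
$$P_{ij}(s,s+h)\le e^{q^\star(\overline\tau-\underline\tau)}P_{ij}(s,s+\overline\tau).$$
The Chapman–Kolmogorov equation and (3) give $\sum_jP_{ij}(s,s+\overline\tau)\delta_j^2\le\varepsilon$. So $\mathcal E\le e^{q^\star(\overline\tau-\underline\tau)}\varepsilon$, and Theorem 2(b) applies.

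(ii) Let $\mu_j=\min_{i\ne j}q_{ij}$. The chain can be realized by resets to state $j$ at rate $\mu_j$, whatever the current state, together with jumps at the residual rates $q_{ij}-\mu_j\ge0$. Two copies with common resets can be coupled to agree from the first reset on. Thus $|P_{ij}(h)-P_{i'j}(h)|\le e^{-\mu h}$.

It follows that the law of $\sigma(t)$ converges to a stationary law $\varpi$, and that $P_{ij}(h)\le\varpi_j+e^{-\mu h}$. Letting $t\to\infty$ in (2) gives $\sum_j\varpi_j\delta_j^2\le\varepsilon$. Therefore $\mathcal E$ is at most the left side of (19). ∎

**Proof of Theorem 3(i).** As $\tau_0\to\infty$, we have $\underline\tau\to\infty$, so $P_{ij}(h)\to\varpi_j$ uniformly for $h\ge\underline\tau$. Hence $\Gamma^2\mathcal E\to\vartheta<1$, and Theorem 2(b) applies. ∎

### 4.3 Necessity

Both instability proofs use the following initial data. Let $h_0=\min\{1,\underline\tau/2\}$ and choose a nonzero real $d_0\in C_c^\infty(-h_0,0)$. Start the forced loop from rest at time $-h_0$ with forcing $d_0$, and take its state at time $0$ as the initial data of (1), (9). These data are $u_0=\int\chi_{-s}d_0(s)\,ds$ and $U_0=g*d_0$, and both are smooth.

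By Proposition 1 and time invariance, the resulting solution satisfies, on the whole line,
$$U=g*d,\qquad d=d_0+d_1,\qquad d_1(t)=\big(U(t-\tau(t))-U(t-\tau_0)\big)\mathbf 1_{\{t\ge0\}}.\tag{23}$$
Since $U=0$ on $(-\infty,-h_0]$, we have $d_1=0$ on $(-\infty,\underline\tau-h_0]$ for every delay path.

The bound $|\omega G(i\omega)|\le\Gamma$ is nearly attained at high frequencies but not at low ones. We therefore measure energy through a filter tuned to a high frequency. The jumps of the chain transfer enough energy into the filter's band to make up for the frequencies at which the gain is small. The next lemma makes this precise.

In the setting of Theorem 3, let $\tilde\sigma$ be an independent stationary copy of the chain, with expectation $\tilde{\mathbb E}$. Put $m_j(\omega)=e^{-i\omega\delta_j}-1$. For a complex-valued $\psi\in C_c^\infty(0,1)$, define
$$J(\omega)=\tilde{\mathbb E}\,\Big|\int_0^1\psi(x)e^{i\omega x}m_{\tilde\sigma(x)}(\omega)\,dx\Big|^2 .$$

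**Lemma 4.** *Suppose $\vartheta>1$. There is $\eta\in(0,1)$ such that, for every sufficiently large $\tau_0$, some nonzero $\psi\in C_c^\infty(0,1)$ satisfies*
$$(1-\eta)\,|G(i\omega)|^2J(\omega)\ge|\check\psi(\omega)|^2\qquad\text{for all }\omega\in\mathbb R.\tag{24}$$

The proof is in Appendix C.

**Proof of Theorem 3(ii).** Take $\eta$ from Lemma 4. Let $\tau_0$ be so large that the lemma provides $\psi$, that $\underline\tau>2$, and that
$$P_{ij}(h)\ge(1-\eta)\varpi_j\qquad\text{for all }i,j\text{ and all }h\ge\underline\tau-2.\tag{25}$$
Consider the solution (23), and suppose that $\mathbb E\int U^2<\infty$. Since
$$d_1(t)^2\le\sum_j\big(U(t-\tau_j)-U(t-\tau_0)\big)^2,$$
we also have $\mathbb E\int d^2<\infty$. Almost surely, the Fourier transforms then satisfy $\hat U=G\hat d$.

For a signal $F$, put $Z_F(t)=\int_0^1\psi(x)F(t+x)\,dx$. The function $Z_{d_0}$ is supported in $[-2,0]$, and $Z_{d_1}$ is supported in $[\underline\tau-2,\infty)$. Hence
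$$\mathbb E\int|Z_d|^2=\int|Z_{d_0}|^2+\mathbb E\int|Z_{d_1}|^2<\infty.\tag{26}$$

Fix $t\ge\underline\tau-2$ and let $s=\max\{0,\,t+1-\underline\tau\}$, so that $t-s\ge\underline\tau-2$. For $0\le x\le1$ and $0\le j\le r$, the values $U(t+x-\tau_j)$ are $\mathcal F_s$-measurable. By (25) and the Markov property, the conditional law of $(\sigma(t+x))_{0\le x\le1}$ given $\mathcal F_s$ dominates $1-\eta$ times the law of $(\tilde\sigma(x))_{0\le x\le1}$. Therefore
$$\mathbb E|Z_{d_1}(t)|^2\ge(1-\eta)\,\mathbb E\,\tilde{\mathbb E}\,\Big|\int_0^1\psi(x)\big[U(t+x-\tau_{\tilde\sigma(x)})-U(t+x-\tau_0)\big]dx\Big|^2 .$$
For $t<\underline\tau-2$ both sides vanish, so the inequality holds for all real $t$.

For a fixed path of $\tilde\sigma$, the integral on the right is a time-invariant filter applied to $U$. Its symbol is
$$e^{-i\omega\tau_0}\int_0^1\psi(x)e^{i\omega x}m_{\tilde\sigma(x)}(\omega)\,dx .$$
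Integrate over $t$, and use Plancherel's theorem and (24):
$$\begin{aligned}\mathbb E\int|Z_{d_1}|^2&\ge\frac{1-\eta}{2\pi}\int J(\omega)\,|G(i\omega)|^2\,\mathbb E|\hat d(i\omega)|^2\,d\omega\\&\ge\frac1{2\pi}\int|\check\psi(\omega)|^2\,\mathbb E|\hat d(i\omega)|^2\,d\omega=\mathbb E\int|Z_d|^2 .\end{aligned}$$
By (26), $Z_{d_0}=0$. But its Fourier transform $\check\psi(\omega)\hat d_0(i\omega)$ is a product of two nonzero entire functions, so it does not vanish identically. This contradiction proves the theorem. ∎

**Proof of Theorem 4.** The bound (2) follows from $P_{12}(t)\le q_{12}/(q_{12}+q_{21})$. The stability claim in (ii) is Corollary 1(ii) with $\mu=q_{12}+q_{21}$.

For the instability claims, define
$$\Xi(s)=1-G(s)e^{-s\tau_0}(e^{-s\delta_2}-1).$$
We first show that a zero $s_*$ of $\Xi$ with $\operatorname{Re}s_*>q_{21}/2$ implies mean-square instability. Choose $d_0$ with $\hat d_0(s_*)\ne0$. Let $U_*$ be the solution (23) for the constant delay $\tau_2$.

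Suppose the chain first jumps before time $\tau_0/2$ and then stays in state 2 for a time longer than $t$. Then $U(t)=U_*(t)$, because $d_1=0$ on $[0,\tau_0/2]$ for every path. Hence
$$\mathbb E\,U(t)^2\ge(1-e^{-q_{12}\tau_0/2})\,e^{-q_{21}t}\,U_*(t)^2 .$$
If the left side were integrable, $\hat U_*$ would converge absolutely for $\operatorname{Re}s>q_{21}/2$. There (23) gives $\Xi\,\hat U_*=G\hat d_0$. This is impossible at $s_*$, since $\Xi(s_*)=0$ forces $G(s_*)\ne0$. It remains to find such a zero in each case.

(i) Since $\Psi'(-\pi^2)=1/(2\pi^2)$, (10) gives $S'(a_1)=-1/c_1$. So $G(a_1)=-e^{a_1\tau_0}$ by (16). As $\delta_2\to\infty$, the function $\Xi$ converges to $1+G(s)e^{-s\tau_0}$ locally uniformly on $\operatorname{Re}s>0$. This limit vanishes at $a_1>0$ and tends to $1$ as $s\to+\infty$. By Hurwitz's theorem, for all large $\delta_2$ there is a zero of $\Xi$ with real part greater than $a_1/2\ge q_{21}/2$.

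(ii) By (20), as $\tau_0\to\infty$ the function $G(s)(e^{-s\delta_2}-1)$ converges to $H(s)=-\theta sG_\infty(s)$ locally uniformly on $\operatorname{Re}s>-1$. Since $\theta>e^{\kappa/2}$, (20) also provides $\omega_0$ with $|H(i\omega_0)|>e^{\kappa/2}$. Let $\omega_1$ be a point of $(2\pi/\tau_0)\mathbb Z$ nearest to $\omega_0$. Then
$$e^{\xi}\,\Xi(i\omega_1+\xi/\tau_0)\longrightarrow e^\xi-H(i\omega_0)$$
locally uniformly in $\xi\in\mathbb C$. The limit has a zero with $\operatorname{Re}\xi>\kappa/2$. By Hurwitz's theorem, for large $\tau_0$ there is a zero of $\Xi$ with real part greater than $\kappa/(2\tau_0)=q_{21}/2$. ∎

**Remark 1.** The actuator states in [1] are $v_j(x,t)=U(t+\tau_j(x-1))$, $0\le j\le r$, and their differences. By (18), their $H^1$ norms decay exponentially in mean square for $t\ge\overline\tau+1$, even when $U_0$ is merely bounded.

The functional in [1] also contains $\|\partial_x^2v_0\|^2$, which cannot be retained in general. By (17), when the delay jumps from $\tau_i$ to $\tau_j$ at a time $t>\overline\tau$, the derivative $\dot U$ jumps by $k(\tau_0)\big(U(t-\tau_j)-U(t-\tau_i)\big)$. Whenever this number is nonzero, $v_0\notin H^2$ for the next $\tau_0$ units of time.

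**Remark 2.** In the setting of Theorem 3, $\Gamma^2\mathcal E\to\vartheta$, and (3) holds with $\Gamma^2\varepsilon\to\vartheta$. Hence the constant $1$ in Theorem 2(b) is the best constant valid for all $\lambda$ and $\tau_0$. The best such constant in Theorem 2(a) lies in $[3-2\sqrt2,\,1]$.

## 5 Numerical Example

This section evaluates the formulas above and reports no simulations. Take $\lambda=11$ and $\tau_0=0.5$, as in [1]. Then $c_1\approx-23.67$, and the terms with $n\ge2$ in (11) are negligible. We obtain
$$\Gamma\approx41.66,\qquad\Gamma^{-2}\approx5.76\times10^{-4}.$$
Theorem 2(a) covers every delay process that satisfies Assumption 1 with $\varepsilon\le9.8\times10^{-5}$.

Now let the delay start at $\tau_1=0.5$ and switch between $\tau_1$ and $\tau_2=0.7$, with $q_{12}=0.1$ and $q_{21}=12$. The mismatch $0.2$ is more than eight times $1/\Gamma$. The left side of (19) is
$$0.04\,\Big(\frac{0.1}{12.1}+e^{-6.05}\Big)\approx4.25\times10^{-4},$$
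so (18) holds. It continues to hold when both rates are multiplied by any factor greater than one, whereas the tolerance in [1] tends to zero under this scaling.

The five-state chain simulated in [1] does not satisfy our sufficient conditions. Theorem 3 is asymptotic and does not decide that example.

## 6 Conclusion

The backstepping predictor for the reaction-diffusion equation has an explicit tolerance to bounded random delays. When the mismatch is measured by a conditional second moment, this tolerance depends on neither the switching rates nor the number of delay values. For an unstable plant, a fixed irreducible chain and a fixed mismatch profile, the critical stationary second moment is asymptotic to $\Gamma^{-2}$ as the nominal delay grows. An unconditional second-moment bound alone does not suffice in general.

We have not determined the best constant in Theorem 2(a), the outcome in the borderline case $\vartheta=1$, or the exact threshold when the rates grow with $\tau_0$.

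## Appendix A. Proof of Lemma 2

By symmetry and continuity it suffices to take $\omega>0$. Write $\sqrt{i\omega}=x_0(1+i)$ and $\sqrt{i\omega-\lambda}=x+iy$ with $x_0,x,y>0$. Then $xy=x_0^2$ and $y^2-x^2=\lambda$, so $x<x_0<y$.

The identity $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$ gives
$$|\Psi(i\omega-\lambda)|^2=\frac{\sinh^2x+\sin^2y}{x^2+y^2},\qquad R:=|\Psi(i\omega)|^2=\frac{\sinh^2x_0+\sin^2x_0}{2x_0^2}.$$
The product formula for $\Psi$ shows that $R\ge1$. Hence
$$B:=\sinh^2x_0-Rx_0^2=Rx_0^2-\sin^2x_0\ge0 .$$
The functions $(\sinh t)/t$ and $Rt^2-\sin^2t$ are nondecreasing for $t>0$. Therefore
$$\sinh^2x-Rx^2\le(x/x_0)^2B\le B\le Ry^2-\sin^2y .$$
Rearranging gives $|\Psi(i\omega-\lambda)|^2\le R$, that is, $|S(i\omega)|\le1$.

Since each $a_n$ is real, $|\omega|\le|i\omega-a_n|$. Formula (16) then gives $|\omega G(i\omega)|\le\Gamma$. ∎

## Appendix B. Proof of Lemma 3

By (12), $\chi_{\tau_0}/\Gamma\to b_1\phi_1/|c_1|$ in $C^1[0,1]$. The operator $\mathcal T$ is bounded on $C^1[0,1]$. Put
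$$g_\infty(t)=\frac{b_1}{|c_1|}\langle\rho,e^{tA_0}\mathcal T\phi_1\rangle .$$
Apply (15) to $g/\Gamma-g_\infty$, and use $s\hat g(s)=g(0)+\widehat{g'}(s)$. This shows that $(1+|s|)|G/\Gamma-\hat g_\infty|\to0$ uniformly on $\operatorname{Re}s\ge-1$. By (16) and $c_1<0$, we have $\hat g_\infty=G_\infty$.

By the Riemann–Lebesgue lemma and (8),
$$\lim_{|\omega|\to\infty}i\omega G_\infty(i\omega)=g_\infty(0)=c_1/|c_1|=-1.$$
This proves (20).

The zeros of $\Psi(s-\lambda)$ are real and simple. So $G_\infty$ has no zero on the imaginary axis, except possibly a simple zero at $0$. If $G_\infty(0)\ne0$, then (20) gives $|G(i\omega)|\ge c\Gamma/(1+|\omega|)$ for large $\tau_0$, which implies (21).

If $G_\infty(0)=0$, then $G_\infty'(0)$ is real and nonzero. By Cauchy's estimates, $G'/\Gamma\to G_\infty'$ uniformly near $0$. Since $G(0)$ is real,
$$|\operatorname{Im}G(i\omega)|=\Big|\int_0^\omega\operatorname{Re}G'(iy)\,dy\Big|\ge c\,\Gamma|\omega|$$
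on a fixed neighborhood of $0$, for all large $\tau_0$. Outside that neighborhood, (20) again gives $|G(i\omega)|\ge c\Gamma/(1+|\omega|)$. This proves (21). ∎

## Appendix C. Proof of Lemma 4

**Construction of the filter.** Let $q^\star=\max_j|q_{jj}|$. Choose $\eta,\ell\in(0,1)$ so small that
$$(1-\eta)^3e^{-q^\star\ell}\,\vartheta\ge1.\tag{27}$$
Relabel the states so that $q_{12}>0$, and fix a nonzero $\varphi\in C_c^\infty(0,\ell/2)$. We will first choose a large frequency $\Omega$ and then take $\tau_0$ large depending on $\Omega$. The constants $c$ below depend on neither $\Omega$ nor $\tau_0$.

Let $\nu$ be the uniform probability density on $[0,|\delta_1-\delta_2|]$, and set
$$\psi=-\Omega^{-2}\,\nu*\big(e^{-i\Omega x}\varphi\big)'' .$$
Since $|\delta_1-\delta_2|=|\theta_1-\theta_2|/\Gamma\to0$, we have $\psi\in C_c^\infty(0,\ell)$ for large $\tau_0$. Writing $\xi=\omega-\Omega$,
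$$\check\psi(\omega)=\frac{\omega^2}{\Omega^2}\,\check\nu(\omega)\,\check\varphi(\xi),\qquad|m_1(\omega)-m_2(\omega)|=\frac{|\theta_1-\theta_2|}{\Gamma}\,|\omega|\,|\check\nu(\omega)|.\tag{28}$$

As $\tau_0\to\infty$, the function $e^{i\Omega x}\psi$ converges in $H^1$ to $\varphi+2i\varphi'/\Omega-\varphi''/\Omega^2$. Put $\psi_\omega(x)=e^{i\omega x}\psi(x)$. For large $\Omega$ and then large $\tau_0$, it follows that
$$\|\psi\|\ge\tfrac12\|\varphi\|,\qquad\|\psi_\omega'\|\le2(1+|\xi|)\|\varphi\|_{H^1}\quad\text{for all }\omega\in\mathbb R.\tag{29}$$
In particular $\psi\ne0$.

**Frequencies with $|\xi|\le\Omega/2$.** Keeping only the paths of $\tilde\sigma$ with no jump in $[0,\ell]$ gives
$$J(\omega)\ge e^{-q^\star\ell}\,|\check\psi(\omega)|^2\sum_j\varpi_j|m_j(\omega)|^2 .$$
By (20), uniformly on this compact band,
$$|G(i\omega)|^2\sum_j\varpi_j|m_j(\omega)|^2\longrightarrow\vartheta\,|\omega G_\infty(i\omega)|^2\qquad(\tau_0\to\infty).$$
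For large $\Omega$, the limit is at least $(1-\eta)\vartheta$ throughout the band. For large $\tau_0$, the left side is then at least $(1-\eta)^2\vartheta$. Now (27) gives (24) on the band.

**Frequencies with $|\xi|>\Omega/2$.** Keep only the paths that start in state 1, jump to state 2 at a time $y\in(0,\ell)$, and make no other jump in $[0,\ell]$. Their density in $y$ is at least $\varpi_1q_{12}e^{-q^\star\ell}$. Hence
$$J(\omega)\ge c\int_0^\ell|W(y)|^2dy,\qquad W(y)=m_1\int_0^y\psi_\omega\,dx+m_2\int_y^\ell\psi_\omega\,dx .$$
We have $W'=(m_1-m_2)\psi_\omega$, and $\psi_\omega$ vanishes at $0$ and $\ell$. Integration by parts gives
$$|m_1-m_2|\,\|\psi\|^2=\Big|\int_0^\ell W'\,\overline{\psi_\omega}\,dy\Big|=\Big|\int_0^\ell W\,\overline{\psi_\omega'}\,dy\Big|\le\|W\|_{L^2(0,\ell)}\,\|\psi_\omega'\| .$$
By (28) and (29),
$$J(\omega)\ge\frac{c\,\omega^2|\check\nu(\omega)|^2}{\Gamma^2(1+|\xi|)^2}.$$
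In the present range $|\omega|\le3|\xi|$. Combining this with (21) yields
$$(1-\eta)|G(i\omega)|^2J(\omega)\ge\frac{c\,\omega^4|\check\nu(\omega)|^2}{(1+|\xi|)^6}.$$
By (28), the right side is at least $|\check\psi(\omega)|^2$ provided that
$$c\,\Omega^4\ge\sup_{\xi\in\mathbb R}(1+|\xi|)^6|\check\varphi(\xi)|^2 .$$
The supremum is finite because $\varphi\in C_c^\infty$, and $c$ does not depend on $\Omega$. So this condition holds for large $\Omega$.

Fix $\Omega$ large enough for (29) and for both frequency ranges. Then (24) holds for all sufficiently large $\tau_0$. ∎
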